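\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}

\title{Explainable Clustering Adapts to Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is given by a decision tree with $k$ leaves whose nodes each test one feature. Requiring such a tree can multiply the optimal cost by $\Omega(\log k)$ for $k$-medians and by $\Omega(k)$ for $k$-means. Better bounds are known when there are very few features. We show that low \emph{intrinsic} dimension is enough, however many features there are and however the data is oriented.

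For $k$-medians on data of doubling dimension $\delta$, we show that the price of explainability is $\Theta(\delta\log(2+\frac{\log k}{\delta}))$, for all $\delta$ between an absolute constant and $\log_2k$. In particular, it is $\Theta(\log\log k)$ in constant intrinsic dimension. For $k$-means, we give an $O(k^{1-2/\delta}\log^8k)$-approximation in intrinsic dimension $\delta\ge2$. This follows from a bound in terms of a packing parameter of the centers. We show that this parameter is the right one for every Euclidean metric, up to polylogarithmic factors, if one may pass to a subset and distort it slightly. Finally, we show that the price for $k$-means in $\BR^d$ is $\Theta(k^{1-2/d})$ for every fixed $d\ge2$. In particular, it is constant in the plane.
\end{abstract}

\section{Introduction}

A clustering is easier to trust when a person can read off why each point lies in its cluster. Dasgupta et al.~\cite{dfmr} proposed to describe a $k$-clustering by a decision tree with $k$ leaves, in which each node compares one coordinate with a threshold. The \emph{price of explainability} is the ratio between the cost of the best such clustering and that of the best unrestricted one. After a sequence of works~\cite{emn,ms21,gjps,ms23,gpsy}, the worst-case price is known to be $\Theta(\log k)$ for $k$-medians, and between $\Omega(k)$ and $O(k\log\log k)$ for $k$-means.

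It is then natural to ask which data can be explained more cheaply. Esfandiari, Mirrokni and Narayanan~\cite{emn} showed that the price for $k$-medians in $\BR^d$ is $O(d\log^2d)$, regardless of $k$. Charikar and Hu~\cite{ch} obtained $k^{1-2/d}\,\mathrm{poly}(d\log k)$ for $k$-means. These bounds help only when there are fewer than about $\log k$ features. Data more often has many features and few degrees of freedom. We cannot project or rotate such data, since this destroys the meaning of the features. Moreover, axis-parallel trees are a standard example of a method that does not adapt to intrinsic dimension~\cite{df}. We show that explainable clustering adapts to it nevertheless.

We begin with $k$-medians. If the centers have doubling dimension $\delta$, we prove that the random threshold algorithm of~\cite{emn}, without any change, is an $O(\delta\log(2+\frac{\log k}{\delta}))$-approximation (Theorem~\ref{thm:med}). This is always $O(\log k)$, and it is exponentially smaller for constant $\delta$. We also prove a matching lower bound for all trees, which holds even if the entire dataset has doubling dimension $\delta$ (Theorem~\ref{thm:medlb}). So, unlike a bound in terms of $d$, a bound in terms of $\delta$ must depend on $k$.

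For $k$-means, we define the \emph{packing parameter} of a set $\cM$ of $k$ centers as
\begin{equation}\label{eq:lambda}
\Lambda(\cM)=\max_{Y\subseteq\cM,\ |Y|\ge2}\ |Y|\cdot\left(\frac{\sep Y}{\diam Y}\right)^2\in[2,k],
\end{equation}
where $\sep Y$ and $\diam Y$ are the smallest and largest Euclidean distances between distinct points of $Y$. We give a polynomial-time $O(\Lambda(\cM)\log^8k)$-approximation (Theorem~\ref{thm:means}). In intrinsic dimension $\delta\ge2$ we have $\Lambda(\cM)=O(k^{1-2/\delta})$. For example, the price is polylogarithmic for data on a fixed smooth surface in any ambient dimension. Conversely, \emph{every} set $\cM$ has a subset that can be embedded, with distortion $O(\sqrt{\log k})$, as a set of centers of price $\Omega(\Lambda(\cM))$ (Theorem~\ref{thm:meanslb}).

Finally, when the ambient dimension $d\ge2$ is fixed, we remove all logarithms and show that the price for $k$-means is $\Theta_d(k^{1-2/d})$ (Theorem~\ref{thm:fixed} and Section~\ref{sec:meanslb}). In the plane this improves the $O(\log k\log\log k)$ bound of~\cite{ch} to a constant. Table~\ref{tab} compares our results with earlier ones.

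\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Problem}&\textbf{Bound}&\textbf{Prior Work}&\textbf{This Work}\\\hline\hline
$k$-medians, doubling dim.\ $\delta$&Upper&$O(\log k)$ \cite{ms23,gpsy}&$O(\delta\log(2+\frac{\log k}{\delta}))$\\\cline{2-4}
&Lower&$\Omega(\delta)$ \cite{emn}&$\Omega(\delta\log(2+\frac{\log k}{\delta}))$\\\hline\hline
$k$-means, intrinsic dim.\ $\delta\ge2$&Upper&$O(k\log\log k)$ \cite{gpsy}&$O(k^{1-2/\delta}\log^8k)$\\\hline
$k$-means, fixed $d\ge3$&Upper&$k^{1-2/d}\,\mathrm{polylog}\,k$ \cite{ch}&$O_d(k^{1-2/d})$, tight\\\hline
$k$-means, $d=2$&Upper&$O(\log k\log\log k)$ \cite{ch}&$O(1)$\\\hline
\end{tabular}
\caption{Bounds on the price of explainability. In the first three rows the ambient dimension is arbitrary.}
\label{tab}
\end{table}

All our trees are built from the centers alone, and the dimension assumptions concern only the centers. The data may therefore contain noise in all directions. We have not optimized the factor $\log^8k$, and our $k$-means bound does not improve on~\cite{gpsy} when $\Lambda(\cM)$ is close to $k$.

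\subsection{Other Related Work}

The first dimension-dependent bounds are due to Laber and Murtinho~\cite{lm}. Other variants of the problem allow more than $k$ leaves~\cite{ms22}, use other norms~\cite{mps}, or require privacy~\cite{kulkarni}. For fixed $d$, the best explainable clustering can be found in polynomial time by dynamic programming (see~\cite[Section 2]{ch}), so our fixed-dimension bound is also algorithmic. Dasgupta and Freund~\cite{df} use oblique cuts to shrink cells at a rate that depends on the intrinsic dimension. Guha~\cite{guha} gives a doubling set on which random coordinate cuts can go through many levels without reducing the diameter. These results concern the depth of a tree, while ours concern its cost.

\subsection{Preliminaries and Notation}

The $k$-medians and $k$-means costs of a partition of a dataset $\cX\subset\BR^d$ are the sums of $\|x-\mu\|_1$ and of $\|x-\mu\|_2^2$, respectively, where $\mu$ is the best center for the part containing $x$. A \emph{cut} $\omega=(j,\theta)$ has the sides $\{x_j<\theta\}$ and $\{x_j\ge\theta\}$. It \emph{splits} a set that meets both sides. An explainable $k$-clustering is the partition defined by a binary tree of cuts with at most $k$ leaves. We write $S(y,z)$ for the set of cuts separating $y$ from $z$, and $\int d\omega$ for $\sum_j\int d\theta$. Thus $S(y,z)$ has measure $\|y-z\|_1$.

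Our algorithms receive a set $\cM$ of $k\ge2$ centers and build a tree with one center in each leaf. We write $\cM(u)$ for the centers that reach a node $u$, $L(u)$ for their diameter, and $s(x)$ for the center in the leaf of $x$. For every $x\in\BR^d$, we compare the expected cost of $s(x)$ with the cost of the nearest center. By linearity of expectation, the same ratio bounds the \emph{price of $\cM$}. This is the supremum, over datasets, of the best explainable $|\cM|$-clustering cost divided by the cost of the centers $\cM$. Taking $\cM$ to be an $O(1)$-approximate solution bounds the price of explainability. Moving each center to its nearest data point at most doubles every point's distance to its center. So we may take $\cM\subseteq\cX$, and dimension bounds pass from the data to the centers.

A set has \emph{doubling dimension} at most $\delta\ge1$ if each of its subsets $Y$ can be partitioned into at most $2^\delta$ parts of diameter at most $\frac12\diam Y$. For $k$-means, \emph{intrinsic dimension $\delta$} refers to Assouad's condition that $|Y|\le(A\diam Y/\sep Y)^\delta$ for all subsets $Y$, where $A$ is a constant. This gives $\Lambda(\cM)\le A^2\max(1,k^{1-2/\delta})$. The condition holds with $A=2$ in doubling dimension $\delta$, and with $A=3$ in any affine subspace of dimension $\delta$. It also holds on a compact smooth $\delta$-dimensional submanifold, with $A$ depending on the submanifold.

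Logarithms without a base are natural. The notation $a\lesssim b$ hides an absolute constant, except in Section~\ref{sec:fixed}, where the constant may depend on $d$.

\subsection{Our Techniques}

For $k$-medians, we start from the exponential clock analysis of Gupta et al.~\cite{gpsy}. It relates the cost of $x$ to the time needed to cut all distant centers away from $x$. A union bound over the centers gives $\log k$. A union bound over a single net fails, because a center close to a net point may escape every cut that removes the net point. We instead chain through nets at doubly exponential scales. There are only about $\log(2+\frac{\log k}{\delta})$ such scales, and each lets a center escape about $\delta$ further cuts. Chaining was used for doubling classes in learning theory by Bshouty, Li and Long~\cite{bll}. Our lower bound realizes this loss at every scale, and turns it into clustering cost through the hitting set reduction of~\cite{gpsy}.

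For $k$-means, a packing argument shows that a point separated from its center usually has a substitute nearby. The difficulty is that it may then be separated from the substitute, and so on. Charikar and Hu~\cite{ch} control this by protecting some substitutes, and by observing that each coordinate can hurt a point essentially once. The latter is of no use when $d$ is large. We let every cut deposit \emph{charges} on the substitutes, and these repel later cuts. The less likely a cut is, the less protection its victims need. Our charges are therefore proportional to the density of the cut, and this density cancels from the expected cost. The charges fade slowly enough that only two separations need to be analyzed. Our density refines those of~\cite{emn,ms21,gjps}, which also keep cuts away from centers. As in~\cite{ms21,gjps}, we measure progress by the separation of distant pairs.

\section{Algorithm for Explainable $k$-medians Clustering}

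In this section $\|\cdot\|$ is the $\ell_1$ norm.

\subsection{The algorithm}

Take a box $[-B,B]^d$ containing the centers and the point under consideration. Let cuts of the box arrive according to a Poisson process $\Pi$ of pairs $(\omega,t)$, $t>0$, with intensity $d\omega\,dt$. Apply each cut to every current leaf whose centers it splits. This is the algorithm of~\cite[Section 2.1]{emn} in continuous time. The implementation in~\cite[Section 2.3]{emn} gives each $s(x)$ the same distribution, and runs in time $O(kd\log^2k)$.

\begin{theorem}\label{thm:med}
If $\cM$ has doubling dimension at most $\delta$ in $\ell_1$, then for every $x\in\BR^d$,
\[\BE\|x-s(x)\|\lesssim\delta\log\Big(2+\frac{\log k}{\delta}\Big)\cdot\min_{\mu\in\cM}\|x-\mu\|.\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:med}}

Let $c$ be a nearest center to $x$. The case $x=c$ is trivial, so we scale to make $\|x-c\|=1$. Let $I\ge1$ be the least integer with $2^{\delta2^I}\ge k$, and put $D=512\,\delta I$. It suffices to show that $\BE\|x-s(x)\|\lesssim D$. Write $S_\mu=S(x,\mu)$ and $A_\mu=S_\mu\setminus S_c$. Let $\sigma(\mu)$ be the first arrival time of a cut in $A_\mu$.

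\begin{lemma}\label{lem:chain}
For $R\ge2$, let $Z_R=R\cdot\max\{\sigma(\mu):\mu\in\cM,\ R\le\|x-\mu\|<2R\}$, where $\max\emptyset=0$. Then $\BP(Z_R>t)\le2e^{-t/32}$ for all $t\ge D$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of centers in the maximum. Divide lengths by $R$ and multiply times by $R$. Now $\diam Y\le4$, and each $A_\mu$ with $\mu\in Y$ has measure at least $1/2$. Also, $A_\mu\setminus A_{\mu'}$ has measure at most $\|\mu-\mu'\|$. Let $n(A)$ count the cuts in $A$ that arrive by time $t$. We must bound the probability that $n(A_\mu)=0$ for some $\mu\in Y$.

For $0\le i<I$, choose $N_i\subseteq Y$ with $|N_i|\le2^{22\delta2^i}$ such that every point of $Y$ is within $2^{-20\cdot2^i}$ of $N_i$. Put $N_I=Y$, which obeys the same size bound. For $i\ge1$, give each $v\in N_i$ a parent $v'\in N_{i-1}$ within distance $2^{-10\cdot2^i}$.

By the Chernoff bound, the probability that $n(A_v)\le t/4$ for some $v\in N_0$ is at most $2^{22\delta}e^{-t/16}\le e^{-t/32}$. Next, put $a_i=5\delta+2^{-i-3}t$. A Poisson variable of mean $\lambda\le a$ is at least $a$ with probability at most $(e\lambda/a)^a$. So for $i\ge1$ and $v\in N_i$,
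\[\BP\big(n(A_{v'}\setminus A_v)\ge a_i\big)\le\big(e\,2^{i+3}\,2^{-10\cdot2^i}\big)^{a_i}\le2^{-5\cdot2^ia_i}=2^{-25\delta2^i}\,2^{-5t/8}.\]
The sum over all $i$ and $v$ is at most $2^{-5t/8}\le e^{-t/32}$. If none of these events occurs, then following parents from any $\mu\in Y$ gives $n(A_\mu)>t/4-\sum_{i=1}^Ia_i\ge t/8-5\delta I>0$.
\end{proof}

Give each center $\mu$ the binary string that records, in order of arrival, which cuts lie in $S_\mu$. Almost surely these strings are distinct, and we order the centers lexicographically. Then $s(x)$ is the least center. Indeed, the first cut separating $s(x)$ from another center is applied to their common leaf, and $x$ must be on the side of $s(x)$.

For $\omega\in S_c$, let $F_\omega=\{\mu\in\cM:\omega\notin S_\mu\}$, and let $w_\omega$ be its least element. Terms with $F_\omega=\emptyset$ are taken to be zero. Put $\ell(\mu)=\|x-\mu\|$ if this is at least $2$, and $\ell(\mu)=0$ otherwise. The next lemma is a form of the decomposition in~\cite[Section 2.3]{gpsy}.

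\begin{lemma}\label{lem:mecke}
With the convention $0\cdot\infty=0$, we have $\BE\,\ell(s(x))\le\int_{S_c}\BE[\ell(w_\omega)\,\sigma(w_\omega)]\,d\omega$.
\end{lemma}

\begin{proof}
Suppose $s(x)\ne c$, and let $(\omega,t)$ be the first arrival that separates these two centers. Then $\omega\in S_c\setminus S_{s(x)}$, so $s(x)=w_\omega$ and $t<\sigma(w_\omega)$. Since $\ell(c)=0$, we always have
\[\ell(s(x))\le\sum_{(\omega,t)\in\Pi,\ \omega\in S_c}\ell(w_\omega)\,\one[t<\sigma(w_\omega)].\]
The Mecke equation~\cite[Theorem 4.1]{lp} states that $\BE\sum_{p\in\Pi}f(p,\Pi)=\int\BE f(p,\Pi\cup\{p\})\,dp$ for measurable $f\ge0$, where $dp$ is the intensity. Adding an arrival $(\omega,t)$ with $\omega\in S_c$ changes neither the order on $F_\omega$ nor any $\sigma(\mu)$. Integrating over $t$ gives the claim.
\end{proof}

Since $S_c$ has measure $1$ and $\|x-s(x)\|\le2+\ell(s(x))$, it remains to bound the integrand by $O(D)$. Fix $\omega$, let $\mu^*$ be a nearest point to $x$ in $F_\omega$, and put $R_i=2^i\max(2,\|x-\mu^*\|)$. Let $\mathcal E_i$ be the event that $R_i\le\|x-w_\omega\|<2R_i$. If $\ell(w_\omega)>0$, then $\mathcal E_i$ holds for some $i\ge0$.

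By minimality of $w_\omega$, the first arrival in $S_{\mu^*}$ is no later than the first arrival in $S_{w_\omega}$. On $\mathcal E_i$ it therefore occurs by time $Z_{R_i}/R_i$. This arrival time is exponential with rate at most $R_0$. Lemma~\ref{lem:chain} with $t=D+32i$ now gives
\[\BP(\mathcal E_i)\le2^{-i}t+2e^{-t/32}\lesssim D(1+i)2^{-i}.\]
The same lemma gives $\BE(Z_{R_i}-D)_+^2\lesssim1$. By Cauchy--Schwarz,
\[\BE[\ell(w_\omega)\sigma(w_\omega)]\le2\sum_{i\ge0}\BE[Z_{R_i}\one_{\mathcal E_i}]\lesssim D+\sum_{i\ge0}\sqrt{\BP(\mathcal E_i)}\lesssim D.\]
This proves Theorem~\ref{thm:med}.\qed

\section{Algorithm for Explainable $k$-means Clustering}

In this section $\|\cdot\|$ is the Euclidean norm and $\Lambda=\Lambda(\cM)$.

\begin{theorem}\label{thm:means}
Given $\cM$, one can sample in expected time $O(k^2d+k^3\log k)$ a tree with one center per leaf such that, for every $x\in\BR^d$,
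\[\BE\|x-s(x)\|^2\lesssim\Lambda\log^8k\cdot\min_{\mu\in\cM}\|x-\mu\|^2.\]
\end{theorem}

Put $h=1+2\log k$, $I=\lceil\log_2k\rceil$ and $\eta=1/(2048h^2I)$. At each node, the centers carry charges $\phi(\mu)\ge0$ whose sum is at most $1$. At the root all charges are zero. A node $u$ with centers $U=\cM(u)$ and diameter $L>0$ is split in three steps.

\paragraph{Forming pieces.} For $i=1,\dots,I$, take a maximal subset of $U$ with pairwise distances at least $2^{-i-1}L$. Group the centers by their nearest point in this subset. This gives a partition $\cP_i$ of $U$ into \emph{pieces} of diameter less than $2^{-i}L$. By~\eqref{eq:lambda}, $|\cP_i|\le4^{i+1}\Lambda$. Give $P\in\cP_i$ the weight $a_P=\eta/(I|\cP_i|)$. We treat pieces from different levels as distinct, so $\sum_Pa_P=\eta$.

\paragraph{Choosing the cut.} Fix any $v\in U$. For $\omega=(j,\theta)$, let $\psi_P(\omega)=0$ if $\omega$ splits $P$, and $\psi_P(\omega)=a_P/\min_{\mu\in P}|\theta-\mu_j|$ otherwise. If $\omega$ splits $U$, define $w(\omega)$ by
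\begin{equation}\label{eq:w}
\frac1{w(\omega)}=\max\left\{\frac1{|\theta-v_j|},\ \ \max_{\mu\in U}\frac{\phi(\mu)+1/k}{|\theta-\mu_j|},\ \ \sum_P\psi_P(\omega)\right\}.
\end{equation}
Otherwise let $w(\omega)=0$. Sample the cut with density proportional to $w$.

\paragraph{Updating charges.} For each piece $P$ that the cut does not split, let $t(P)$ be a center of $U$ on the other side that is nearest to $P$. Add $w(\omega)\psi_P(\omega)$ to the charge of $t(P)$. By~\eqref{eq:w}, the total amount added is at most $1$. Then, in each child, divide all charges by $1+m$, where $m$ is the amount added in that child. The charges in each child again sum to at most $1$.

\subsection{Main Lemmas}

For $\mu\in U$, let $m_\mu(\omega)$ be the amount of charge added in the child containing $\mu$.

\begin{lemma}\label{lem:rates}
For all $\mu,\mu'\in U$ and $x\in\BR^d$, the following hold.
\begin{enumerate}[(a)]
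\item For each interval $J$ within the range of $U$ in coordinate $j$, $\int_Jw(j,\theta)\,d\theta\ge|J|^2/64$. Hence $\int_{S(\mu,\mu')}w\ge\|\mu-\mu'\|^2/64$.
\item $\int_{S(x,\mu)}w\le\dfrac{\|x-\mu\|^2}{2(\phi(\mu)+1/k)}$, and also $\int_{S(x,\mu)}w\le L\|x-\mu\|+\|x-\mu\|^2/2$.
\item $\int w\,m_\mu\le2\eta hL^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell=|J|$. Remove from $J$ the points within $\ell/32$ of $v_j$, and those within $(\phi(\mu)+1/k)\ell/32$ of $\mu_j$ for some $\mu\in U$. This removes length at most $\ell/16+\ell/8$. The remaining points are at least $\ell/(32k)$ from every $\mu_j$. So the integral of $\sum_P\psi_P$ over them is at most $2\eta\log(1+32k)\le1$. By Markov's inequality, $\sum_P\psi_P>32/\ell$ on a further set of length at most $\ell/32$. Thus $w\ge\ell/32$ on at least half of $J$.

(b) For the first bound, integrate $w\le|\theta-\mu_j|/(\phi(\mu)+1/k)$. For the second, integrate $w\le|\mu_j-v_j|+|\theta-\mu_j|$ and apply Cauchy--Schwarz.

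(c) A piece $P$ contributes to $m_\mu$ only when the cut separates $\mu$ from all of $P$. Fix $p\in P$ and put $D_j=|\mu_j-v_j|+|p_j-\mu_j|$, so that $\sum_jD_j^2\le4L^2$. Such a cut in coordinate $j$ is determined by its distance $y\le D_j$ from the projection of $P$, and it satisfies $w\le\min(D_j,ky)$. The contribution of $P$ to $\int w\,m_\mu$ is the integral of $w^2\psi_P$ over these cuts, which is at most
\[a_P\sum_j\int_0^{D_j}\frac{\min(D_j,ky)^2}{y}\,dy=a_P\Big(\frac12+\log k\Big)\sum_jD_j^2\le2a_PhL^2.\]
Summing over $P$ completes the proof.
\end{proof}

We next measure how fast the diameter shrinks. Let $N_\ell(u)$ count the pairs in $\cM(u)$ at distance greater than $\ell$. Let $H(n)=\sum_{i=1}^n1/i$, and for $q>0$ put
\[\Psi_q(u)=\sum_{i\ge0}H(N_{2^iq}(u)).\]
This vanishes if $L(u)\le q$, and is at most $h\lceil\log_2(L(u)/q)\rceil$ otherwise. Define the \emph{duration} of an internal node $u$ as $\tau(u)=L(u)^2/\int w$.

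\begin{lemma}\label{lem:time}
Let $\mu\in\cM(u)$, and let $u'$ be the child containing $\mu$. If $q<L$, then
\[\int w\cdot(\Psi_q(u)-\Psi_q(u'))\ge L^2/256.\]
Consequently, on the path of $\mu$ starting at $u$, the nodes of diameter greater than $L(u)/2$ have expected total duration at most $T:=256h$.
\end{lemma}

\begin{proof}
Choose $\ell=2^iq\in[L/2,L)$. The decrease in $H(N_\ell)$ is at least the fraction of the $N_\ell(u)$ pairs that the cut separates. By Lemma~\ref{lem:rates}(a), the integral of this fraction against $w$ is at least $\ell^2/64$. No other term of $\Psi_q$ increases, which proves the first claim. So each node of diameter greater than $q$ decreases $\Psi_q$ in expectation by at least $\tau/256$. For $q=L(u)/2$, the initial value of $\Psi_q$ is at most $h$.
\end{proof}

The following lemma shows that a charge protects the points near it. Expectations at a node are conditioned on all cuts made above it.

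\begin{lemma}\label{lem:protect}
Suppose $x$ reaches $u$. Let $\mu\in\cM(u)$ and $q>0$. Then:
\begin{enumerate}[(a)]
\item $\BE\|s(x)-\mu\|^2\le q^2+128k\,\Psi_q(u)\,\|x-\mu\|^2$.
\item If $\phi(\mu)>0$ and $q\ge L(u)/k$, then $\Psi_q(u)\le hI$ and
\[\BE\|s(x)-\mu\|^2\le q^2+256\,\big(hI+\Psi_q(u)\big)\,\|x-\mu\|^2/\phi(\mu).\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $\Psi_q(u)\le hI$ is immediate. For the other claims we use induction on $|\cM(u)|$. Both are trivial if $L\le q$, so assume $L>q$. Let $V$ be the claimed bound, and let $V'$ be its value at the child $u'$ containing $\mu$. If the cut separates $x$ from $\mu$, then $\|s(x)-\mu\|^2\le L^2$. Otherwise the conditional expectation is at most $V'$. It therefore suffices to show that
\begin{equation}\label{eq:drift}
\int w\cdot(V-V')\ge L^2\int_{S(x,\mu)}w.
\end{equation}
In case (a), Lemma~\ref{lem:time} shows that the left side is at least $kL^2\|x-\mu\|^2/2$. This is enough by Lemma~\ref{lem:rates}(b).

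In case (b), the new charge of $\mu$ is at least $\phi(\mu)/(1+m_\mu)$. Hence
\[V-V'\ge\frac{256\|x-\mu\|^2}{\phi(\mu)}\Big(\Psi_q(u)-\Psi_q(u')-2hI\,m_\mu\Big).\]
By Lemmas~\ref{lem:time} and~\ref{lem:rates}(c), the integral of the last factor against $w$ is at least $L^2/256-4\eta h^2IL^2=L^2/512$. So the left side of~\eqref{eq:drift} is at least $L^2\|x-\mu\|^2/(2\phi(\mu))$, which is again enough by Lemma~\ref{lem:rates}(b).
\end{proof}

\subsection{Finishing the Proof}

Let $\Gamma=C\Lambda\log^8k$ for a large absolute constant $C$. We prove the following by induction on $|\cM(u_0)|$: if $x$ reaches a node $u_0$, $c\in\cM(u_0)$ and $\rho=\|x-c\|$, then $\BE\|s(x)-c\|^2\le\Gamma\rho^2$. At the root, this gives the bound in Theorem~\ref{thm:means}. We may assume $\rho>0$.

Follow the path of $c$ from $u_0$, and call a node \emph{large} if $L(u)>80T\rho$. If no large node separates $x$ from $c$, then $\|s(x)-c\|\le80T\rho$. By Lemma~\ref{lem:rates}(b), a large node separates them with probability at most $2\tau(u)\rho/L(u)$. Group the large nodes by the dyadic range of $L(u)/(80T\rho)$ and apply Lemma~\ref{lem:time}. The probability of any such separation is then at most
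\begin{equation}\label{eq:rare}
\sum_{i\ge0}T\cdot\frac{2}{2^i\cdot80T}=\frac1{20}.
\end{equation}

Suppose the separation occurs at $u$, by the cut $\omega=(j,\theta)$. Let $q=q_u(\omega)\le L$ be the distance from $c$ to the nearest center $c'\in\cM(u)$ on the side of $x$. Let $G$ be the conditional expectation of $\|s(x)-c\|^2$. There are three cases.

\emph{Case 1: $q\le\rho$.} Here $\|x-c'\|\le2\rho$, so induction gives $G\le2\rho^2+8\Gamma\rho^2\le10\Gamma\rho^2$. By~\eqref{eq:rare}, this case contributes at most $\Gamma\rho^2/2$ in total.

\emph{Case 2: $q>\rho$ and $q\ge L/k$.} Take the least $i\ge1$ with $2^{-i}L\le q$. Then $i\le I$ and $2^{-i}\ge q/(2L)$. The piece $P\in\cP_i$ containing $c$ has diameter less than $q$, so it is not split. We have $\|t(P)-c\|\le2q$ and $\|t(P)-x\|\le3q$. In the child containing $x$, the charge of $t(P)$ is at least
\[\frac{w(\omega)\,a_P}{2|\theta-c_j|}\ge\frac{w(\omega)\,\eta\,q^2}{32I\Lambda L^2|\theta-c_j|}.\]
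Lemma~\ref{lem:protect}(b) bounds $G$ by $O(hIq^2)$ divided by this charge. Therefore
\[w(\omega)\,G\lesssim\frac{\Lambda hI^2}{\eta}\,L^2\,|\theta-c_j|.\]

\emph{Case 3: $\rho<q<L/k$.} Lemma~\ref{lem:protect}(a), applied to $c'$ in the child, gives $G\lesssim kq^2h\log(L/q)$. Also $w(\omega)\le k|\theta-c_j|$. Writing $y=kq/L<1$, we obtain
\[w(\omega)\,G\lesssim h\,y^2\log(k/y)\,L^2|\theta-c_j|\lesssim hI\,y\,L^2|\theta-c_j|.\]

The density of $\omega$ at $u$ is $w(\omega)\tau(u)/L(u)^2$. So, up to a constant factor, Cases 2 and 3 together contribute at most
\begin{equation}\label{eq:total}
\frac{\Lambda hI^2}{\eta}\int_{S(x,c)}|\theta-c_j|\cdot\BE\left[\sum_u\tau(u)\min\Big(1,\frac{k\,q_u(\omega)}{L(u)}\Big)\right]d\omega.
\end{equation}
Here the sum is over the nodes on the path of $c$ whose centers are split by $\omega$.

Fix $\omega$. Along the path, $q_u(\omega)$ never decreases and $L(u)$ never increases. So the nodes with $q_u(\omega)/L(u)\in(2^{-i-1},2^{-i}]$ all have more than half the diameter of the first of them. By Lemma~\ref{lem:time}, their expected total duration is at most $T$. The expectation in~\eqref{eq:total} is thus at most $T\sum_{i\ge0}\min(1,k2^{-i})\le T(I+2)$. Finally, $\int_{S(x,c)}|\theta-c_j|\,d\omega=\rho^2/2$. Hence~\eqref{eq:total} is $O(\Lambda h^4I^4\rho^2)$, and
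\[\BE\|s(x)-c\|^2\le\big((80T)^2+\Gamma/2+O(\Lambda\log^8k)\big)\rho^2.\]
The hidden constant does not depend on $C$, so a large enough $C$ closes the induction.

\subsection{Analyzing the Runtime}

We compute all distances between centers once, in time $O(k^2d)$. At each node, the pieces and the centers $t(P)$ take time $O(k^2\log k)$. The lengths $R_j$ of the coordinate ranges of $U$ take time $O(kd)$. To sample the cut, choose $j$ with probability proportional to $R_j^2$ and choose $\theta$ uniformly in its range, as in~\cite[Section 3.1]{emn}. Accept with probability $w(j,\theta)/R_j\le1$, and otherwise repeat. Each trial takes time $O(d+k\log k)$, and by Lemma~\ref{lem:rates}(a) it succeeds with probability at least $1/64$. There are $k-1$ internal nodes, so Theorem~\ref{thm:means} follows.\qed

\section{Algorithm for Explainable $k$-means in Fixed Dimension}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
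For every $d\ge2$ and every set $\cM$ of $k$ centers in $\BR^d$, there is a random tree with one center per leaf such that, for every $x\in\BR^d$,
\[\BE\|x-s(x)\|_2^2\le O_d(k^{1-2/d})\cdot\min_{\mu\in\cM}\|x-\mu\|_2^2.\]
\end{theorem}

Constants in this section may depend on $d$, so we measure all distances in the $\ell_\infty$ norm, written $\|\cdot\|$. Put $\gamma=1-2/d$ and $\beta=d^{-d}$. The use of a volume argument to forbid thresholds, and the idea behind Lemma~\ref{lem:saving}, come from~\cite{ch}. We avoid their logarithmic losses by choosing the threshold at random and grading the protection, so that the sum over scales becomes geometric.

At a node with centers $U$ and diameter $L>0$, pick a coordinate $j$ in which the range of $U$ has length $L$. We will cut in the middle third of this range. Along any path, the diameter then shrinks by a factor of $2/3$ every $d$ steps.

Call a half-open dyadic cube $Q$ of side $r_Q\le L$ \emph{exposed} if it meets $U$ and one of the cubes $Q\pm2r_Qe_j$ does not. Summing over exposed cubes, we claim that
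\begin{equation}\label{eq:volume}
\sum_Q(r_Q/L)^d\lesssim1\qquad\text{and}\qquad\sum_Q(r_Q/L)^2\lesssim k^\gamma.
\end{equation}
For the first bound, shrink an empty translate of each $Q$ by half about its midpoint. All points of the shrunken cube have distance between $r_Q/4$ and $3r_Q$ from $U$. So the shrunken cubes have bounded overlap, and they lie in a cube of side $7L$. For $d=2$ the two bounds coincide. For $d\ge3$, at most $\min(k,(3L/r)^d)$ dyadic cubes of side $r$ meet $U$. The second sum is then bounded by two geometric series that peak at $r\approx Lk^{-1/d}$.

Let $h_Q(\theta)$ be the distance from $\theta$ to the nearer endpoint of the range of $U\cap Q$ in coordinate $j$. Put $y_Q(\theta)=r_Q^2/(k^\gamma L\,h_Q(\theta))$. For a small constant $\eps=\eps(d)$, we choose $\theta$ uniformly among the points of the middle third that satisfy:
\begin{enumerate}[(i)]
\item $h_Q(\theta)\ge\eps L(r_Q/L)^d$ for every exposed $Q$;
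\item $\sum_Qy_Q(\theta)^{1+\beta}\le1/\eps$, where the sum is over exposed cubes;
\item $|\theta-\mu_j|\ge\phi L$ for every active shield of strength $\phi$ on a center $\mu\in U$.
\end{enumerate}
Shields are created as follows. For each exposed $Q$ such that the chosen cut does not split $U\cap Q$, let $t(Q)$ be a center of $U$ on the other side that is nearest to $U\cap Q$. It receives a \emph{shield} of strength $\eps^2y_Q(\theta)^{1+\beta}$. The shields of a cut stay \emph{active} along a path until the path takes the same side (left or right) of another cut in the same coordinate.

\begin{lemma}\label{lem:room}
For small enough $\eps$, the allowed thresholds have measure at least $L/6$. So $\theta$ has density at most $6/L$.
\end{lemma}

\begin{proof}
By~\eqref{eq:volume}, condition (i) excludes measure $O(\eps L)$. Each cut creates shields of total strength at most $\eps$, and at most $2d$ cuts have active shields. So (iii) excludes at most $4d\eps L$.

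For (ii), put $a_Q=(r_Q/L)^2/k^\gamma$ and $\lambda=\eps^{-1/2}$. The set where $y_Q>\lambda$ has measure at most $4a_QL/\lambda$. The integral of $y_Q^{1+\beta}$ over its complement is at most $4a_QL\lambda^\beta/\beta$. Since $\sum_Qa_Q\lesssim1$, Markov's inequality shows that (ii) excludes measure $O(L/\lambda+\eps\lambda^\beta L)=O(\sqrt\eps L)$. None of the hidden constants depends on $\eps$.
\end{proof}

From now on $\eps$ is fixed.

\begin{lemma}\label{lem:jump}
Suppose the chosen cut separates $x$ from $c\in U$, and let $\rho=\|x-c\|$. Let $q$ be the distance from $c$ to the nearest center of $U$ on the side of $x$, and put $z=q^2/(k^\gamma L\rho)$. If $q\ge8\rho$, then $q\lesssim L(\rho/L)^{1/d}$ and $z\lesssim1$. Moreover, a center on the side of $x$, within $3q$ of $x$, receives a shield of strength $\Omega(z^{1+\beta})$.
\end{lemma}

\begin{proof}
Let $Q$ be the dyadic cube that contains $c$ and has side $r\in(q/8,q/4]$. Since $r>\rho$, its translate by $2r$ toward $x$ in coordinate $j$ lies on the side of $x$. This translate is within $3r<q$ of $c$, so it contains no point of $U$. Thus $Q$ is exposed. Since $r<q$, the cut does not split $U\cap Q$, and so $h_Q(\theta)\le|\theta-c_j|\le\rho$. Now (i) gives the bound on $q$. Also $z\lesssim y_Q(\theta)$, which is $O(1)$ by (ii). The center $t(Q)$ has the remaining properties.
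\end{proof}

\begin{lemma}\label{lem:saving}
Suppose $x$ reaches a node of diameter $L$ that has a center within $\rho\le L$ of $x$. Then, whichever allowed cuts follow, $\|x-s(x)\|\lesssim L(\rho/L)^\beta$.
\end{lemma}

\begin{proof}
After $t$ further steps on the path of $x$, let $L_t$ be the diameter, and let $\rho_t\le2L$ be the distance from $x$ to the remaining centers. Call step $t$ \emph{harmful} if $\rho_{t+1}>\rho_t$. A harmful cut separates $x$ from a nearest center, so it passes within $\rho_t$ of $x$. Lemma~\ref{lem:jump} then gives $\rho_{t+1}\lesssim\rho_t+L_t^{1-1/d}\rho_t^{1/d}$, and hence $\rho_{t+1}/L\lesssim(\rho_t/L)^{1/d}$.

Suppose two harmful steps $t<t'$ use the same coordinate. The later cut is in the middle third of a range lying on one side of the earlier cut, so the thresholds differ by at least $L_{t'}/3$. Both pass within $\rho_{t'}$ of $x$. Thus $L_{t'}\le6\rho_{t'}$ and $\|x-s(x)\|\le7\rho_{t'}$. At most $d$ harmful steps precede the first such $t'$, or precede the leaf if there is no such $t'$. Iterating the bound above at most $d$ times proves the lemma.
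\end{proof}

\begin{lemma}\label{lem:shield}
In the setting of Lemma~\ref{lem:jump}, suppose $x$ reaches the node and $q\ge8\rho$. Conditioned on the cut, $\BE\|x-s(x)\|^2\lesssim q^2z^{\beta-1}=k^\gamma L\rho\,z^\beta$.
\end{lemma}

\begin{proof}
Let $\mu$ be the shielded center and $\phi$ the strength of its shield. Follow $x$ until it is separated from $\mu$ or the diameter $L'$ is at most $3q$. In the latter case $\|x-s(x)\|\le6q$.

Until then, the shield stays active. Indeed, a later cut in coordinate $j$ lies at least $L'/3>\rho$ beyond $\theta$, so $x$ takes the side facing $\theta$. By (iii), a separation from $\mu$ therefore requires $\phi L'\le3q$. At a given node it has probability at most $18q/L'$. By Lemma~\ref{lem:saving}, it costs $O(L'^2(q/L')^{2\beta})$. Summing over the geometrically decreasing values $L'\le3q/\phi$ gives $O(q^2\phi^{2\beta-1})$. The claim follows since $\phi=\Omega(z^{1+\beta})$, $z\lesssim1$ and $(1+\beta)(1-2\beta)\le1-\beta$.
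\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We show by induction on the number of centers in a node that $\BE\|x-s(x)\|^2\le\Gamma\rho^2$ whenever $x$ reaches the node and is at distance $\rho$ from one of its centers $c$. Here $\Gamma$ is a large constant times $k^\gamma$, and we may assume $\rho>0$.

Follow $x$ until it is separated from $c$ or the diameter is at most $A\rho$, where $A$ is a large constant. The latter case costs at most $(A+1)^2\rho^2$. By Lemma~\ref{lem:room}, the total probability of a separation is $O(1/A)$. A separation with $q<8\rho$ leaves a center within $9\rho$ of $x$, so by induction it costs at most $81\Gamma\rho^2$. We choose $A$ so that these separations contribute at most $\Gamma\rho^2/2$.

By Lemmas~\ref{lem:room}, \ref{lem:jump} and~\ref{lem:shield}, the other separations contribute at most a constant times
\[k^\gamma\rho\int_{S(x,c)}\BE\Big[\sum_uz_u(\omega)^\beta\,\one[z_u(\omega)\le C_1]\Big]\,d\omega.\]
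Here $C_1$ is a constant, $u$ ranges over the nodes on the path of $c$ whose centers $\omega$ splits, and $z_u(\omega)$ is the value of $z$ for $\omega$ at $u$. For fixed $\omega$, the distance $q$ never decreases along the path, while $L$ decreases geometrically. So $z_u(\omega)$ grows geometrically, and the sum is $O(1)$. Since $S(x,c)$ has measure at most $d\rho$, this contribution is $O(k^\gamma\rho^2)$. This closes the induction.
\end{proof}

\section{Lower Bounds}

\subsection{Lower bound for explainable $k$-medians clustering}

\begin{theorem}\label{thm:medlb}
There is an absolute constant $\delta_0$ with the following property. Whenever $\delta_0\le\delta\le\log_2k$, there is a dataset of doubling dimension at most $\delta$ in $\ell_1$ on which every explainable $k$-clustering costs $\Omega(\delta\log(2+\frac{\log k}{\delta}))$ times the optimal $k$-medians cost.
\end{theorem}

Fix integers $m,I\ge1$. We first build a family of large sets that no $I$ elements can hit, and that depends in a Lipschitz way on a point in the plane. Let $b_1=4I$ and $b_{i+1}=4b_i^2$, and let $W=\prod_{i=1}^I\{0,\dots,b_i-1\}^2$. Since $4b_i=(16I)^{2^{i-1}}$, we have $\log|W|\lesssim4^I$. For $a=(a_1,\dots,a_I)\in W$, define
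\[E_a=\{a'\in W:a'_i\ne a_i\text{ for all }i\},\qquad z(a)=\sum_{i=1}^Ia_i/b_i^2\in[0,1/I]^2.\]

\begin{lemma}\label{lem:gadget}
Each $E_a$ has size at least $|W|/2$. Any set of at most $I$ elements of $W$ is disjoint from some $E_a$. Finally, $|E_a\triangle E_{a'}|/|W|\le8\|z(a)-z(a')\|_1$ for all $a,a'$.
\end{lemma}

\begin{proof}
The first claim holds because $\sum_ib_i^{-2}\le1/2$. For the second, let $a_i$ be the $i$th entry of the $i$th given element. For the third, suppose $a$ and $a'$ first differ in entry $i$. The left side is at most $2\sum_{l\ge i}b_l^{-2}\le4b_i^{-2}$. Some coordinate of $z$ differs by at least $b_i^{-2}-\sum_{l>i}b_l^{-1}\ge b_i^{-2}/2$.
\end{proof}

\paragraph{The centers.} Put $K=(|W|+1)^m$, $N=4mK^2I^2|W|$ and $\zeta=1/(2KI)$. The coordinates consist of $m$ \emph{blocks}, two \emph{grid} coordinates and one \emph{padding} coordinate. A block has two \emph{tag} coordinates and $N$ \emph{main} coordinates. Each element of $W$ labels $N/|W|$ main coordinates in each block. Let $g(a)$ be the block vector with tags $z(a)$, value $1/N$ on the main coordinates labeled by elements of $E_a$, and value $0$ elsewhere. There are three kinds of centers, and all coordinates not mentioned are zero.
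\begin{itemize}
\item The \emph{far} centers are all vectors in which each block is $0$ or some $g(a)$, and at least $m/2$ blocks are nonzero. There are at most $K$ of them. The main coordinates of each sum to at least $m/4$.
\item There is a \emph{near} center $c_y$ for each of the $mN$ main coordinates $y$. Their grid coordinates are distinct points of $\frac1N\mathbb Z^2\cap[0,\zeta]^2$. This is possible since $(\zeta N)^2\ge mN$.
\item The \emph{padding} centers have padding coordinates $m,2m,\dots$, and bring the total number of centers to $k$.
\end{itemize}

\paragraph{The dataset.} Take a very large number of copies of each center, and add these points:
\begin{enumerate}[(1)]
\item $c_y+e_y/N$ for each main coordinate $y$;
\item $I$ copies of $c_*+e_y/I$ for each tag coordinate $y$, where $c_*$ is a fixed near center;
\item $mI$ copies of $\mu+\zeta e_y$ for each far center $\mu$ and each grid coordinate $y$.
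\end{enumerate}
The centers achieve cost at most $m+2m+2KmI\zeta=4m$.

The dataset has doubling dimension $O(m)$. To see this, apply the map $0\mapsto0$, $g(a)\mapsto(z(a),1)$ in each block. By Lemma~\ref{lem:gadget}, this embeds the far centers in $\ell_1^{3m}$ with constant distortion. The points of type (3) form two translates of the far centers. The near centers lie in a plane, and the points of type (1) form a copy of them with distortion at most $3$. The padding centers lie on a line, and type (2) has only $2m$ distinct points. Finally, a union of constantly many sets of doubling dimension $O(m)$ has doubling dimension $O(m)$.

\begin{lemma}
Every explainable $k$-clustering of this dataset has cost at least $m^2I/16$.
\end{lemma}

\begin{proof}
With enough copies of the centers, we may assume that each leaf contains exactly one center, which is also the median of that leaf. Every cut then splits the centers at its node. In particular, all thresholds are positive. Follow the near centers from the root to the first node $v$ that cuts a grid coordinate. This node exists, since the near centers differ only in those coordinates.

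Suppose a far center $\mu$ reaches $v$, and let $(y,\theta)$ be the cut at $v$. Then $0<\theta\le\zeta$, and the right child contains only near centers. The $mI$ copies of $\mu+\zeta e_y$ go to this child, and each pays at least $m/4$.

Now suppose no far center reaches $v$. Call a block \emph{hit} if the path above $v$ cuts one of its tag coordinates or more than $I$ of its main coordinates. If at least $m/2$ blocks were not hit, Lemma~\ref{lem:gadget} would give a far center that vanishes on every coordinate cut by the path. That center would reach $v$. So more than $m/2$ blocks are hit.

Consider the first cut on the path in a given main or tag coordinate. It sends the corresponding points of type (1) or (2) to the right, where there are only far centers. Each of these points pays at least $m/4-1/N\ge m/8$. Every hit block accounts for at least $I$ such points.
\end{proof}

The price is thus at least $mI/64$. Choose an absolute constant $C$ such that the doubling dimension is at most $Cm$ and $K+mN\le2^{Cm4^I}$. Take $\delta_0=4C$, $m=\lfloor\delta/(4C)\rfloor$ and $I=1+\lfloor\log_4((\log_2k)/\delta)\rfloor$. Then $K+mN\le k$, and Theorem~\ref{thm:medlb} follows.\qed

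\subsection{Lower bound for explainable $k$-means clustering}\label{sec:meanslb}

In this subsection $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:meanslb}
Every set $\cM$ of $k$ points in Euclidean space has a subset $U$, and an embedding $f$ of $U$ into Euclidean space with distortion $O(\sqrt{\log k})$, such that the $k$-means price of $f(U)$ is $\Omega(\Lambda(\cM))$.
\end{theorem}

Passing to a subset does not increase $\Lambda$, and distortion $D$ increases it by at most a factor $D^2$. Together with Theorem~\ref{thm:means}, this shows that the largest price among such copies of subsets of $\cM$ lies between $\Omega(\Lambda(\cM))$ and $O(\Lambda(\cM)\log^9k)$.

We first isolate the argument of~\cite[Section 5.2]{emn}.

\begin{lemma}\label{lem:ap}
Suppose $n\ge2$ centers have pairwise distances at least $r$. Suppose also that in each coordinate $j$, their values form an $n$-term arithmetic progression with step $0<g_j\le r/4$. Let $\cX$ consist of all points $\mu\pm g_je_j$, where $\mu$ is a center. The centers achieve cost at most $2n\sum_jg_j^2$ on $\cX$. Any tree in which at most $n$ leaves meet $\cX$ has cost at least $r^2/8$.
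\end{lemma}

\begin{proof}
The first claim is immediate. For the second, group the points by their center. Any cut that splits $\cX$ splits a group. So either $\cX$ lies in one leaf or some group meets two leaves. In both cases some leaf meets two groups. It then contains two points at distance at least $r/2$, which cost at least $r^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meanslb}]
Let $U$ attain the maximum in~\eqref{eq:lambda}, scaled so that $\sep U=1$. Put $n=|U|$ and $L=\diam U$, so that $\Lambda=n/L^2$ and $L\le\sqrt k$. Every price is at least $1$, so we may assume that $\Lambda$, and hence $n$, exceeds a large constant. We may also assume $d\ge3$.

Let $z$ be a uniformly random point of $U$. For every $t\ge1$, every point $p$ and every line $\ell$,
\begin{equation}\label{eq:spread}
\BP(\|z-p\|\le t)\le4t^2/L^2,\qquad\BP(\mathrm{dist}(z,\ell)\le t)\le32t/L.
\end{equation}
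The first bound holds because, by~\eqref{eq:lambda}, a ball of radius $t$ contains at most $4\Lambda t^2$ points of $U$. For the second we may assume $t\le L$. The points of $U$ within $t$ of $\ell$ are then covered by at most $2L/t$ balls of radius $2t$.

Order the points $x\in U$ by $\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Use one coordinate for each order $\sigma$ that has probability $p_\sigma>0$, and set
\[f(x)_\sigma=L\sqrt{p_\sigma}\cdot\mathrm{rank}_\sigma(x)/n.\]
For a regular simplex the orders are uniformly random permutations, as in the instance of~\cite{emn}. Fix distinct $x,y\in U$ and put $\rho=\|x-y\|$. Let $\Delta$ be the absolute difference of their random ranks, divided by $n$. Then $\|f(x)-f(y)\|^2=L^2\,\BE\Delta^2$.

We first bound this from below. At least half of $U$ lies at distance at least $L/256$ from the line $xy$. For $L\ge64$ this follows from~\eqref{eq:spread}. For $L<64$, the points within $1/4$ of the line have projections at least $1/2$ apart, so there are at most $129$ of them. A point $z\ne x,y$ falls between $x$ and $y$ in the order with probability
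\[\frac{\angle xzy}{\pi}\ge\frac{\sin\angle xzy}{\pi}=\frac{\rho\cdot\mathrm{dist}(z,xy)}{\pi\|z-x\|\|z-y\|}.\]
Hence $\BE\Delta\ge\rho/(512\pi L)$, and $\|f(x)-f(y)\|=\Omega(\rho)$.

For the upper bound, $n\Delta$ is at most the number of $z\in U$ with $|\langle g,z-x\rangle|\le|\langle g,y-x\rangle|$. Consider $z,z'\in U$ with $a=\|z-x\|\ge\|z'-x\|$. Let $b$ be the distance from $z'$ to a line through $x$ and $z$. Choose orthonormal vectors $v_1,v_2,v_3$ whose span contains $y-x$, with $z-x=av_1$ and $z'-x=b'v_1+bv_2$. Note that $|b'|\le a$. The direction $\xi$ of the projection of $g$ onto this span is uniform on the $2$-sphere. If both $z$ and $z'$ are counted, then $a|\xi_1|\le\rho$ and $b|\xi_2|\le2\rho$. This has probability $O(\min(1,\rho/a)\min(1,\rho/b))$.

We average this bound over $z'$ and then over $z$. Since $\rho\ge1$, \eqref{eq:spread} gives
\[\BE\Delta^2\lesssim\int_0^1\min\Big(1,\frac{4\rho^2}{\lambda^2L^2}\Big)d\lambda\cdot\int_0^1\min\Big(1,\frac{32\rho}{\lambda L}\Big)d\lambda\lesssim\frac{\rho^2}{L^2}\log(2L).\]
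So $f$ has distortion $O(\sqrt{\log k})$.

Finally, apply Lemma~\ref{lem:ap} to $f(U)$, with $r=\Omega(1)$ and $g_\sigma=L\sqrt{p_\sigma}/n\le1/\Lambda\le r/4$. The centers achieve cost at most $2L^2/n=2/\Lambda$, while every explainable $n$-clustering costs $\Omega(1)$.
\end{proof}

For completeness, we check that Theorem~\ref{thm:fixed} is tight, using the digit rotation construction of Laber and Murtinho~\cite{lm} (see also~\cite{ch}). Let $b=\lfloor k^{1/d}\rfloor$, which we may assume is at least $8$. For each $a\in\{0,\dots,b-1\}^d$, take the center whose $j$th coordinate has the base-$b$ digits $a_j,a_{j+1},\dots,a_{j-1}$, read cyclically. Each coordinate takes each of the values $0,\dots,b^d-1$ once. Two centers differ by at least $b^{d-1}/2$ in a coordinate $j$ that maximizes $|a_j-a'_j|$. Take the dataset of Lemma~\ref{lem:ap}, and add $k-b^d$ very distant points, each of which needs its own leaf. The price is then at least $b^{d-2}/(64d)=\Omega_d(k^{1-2/d})$. This also shows that the exponent $1-2/\delta$ is optimal for every integer $\delta\ge2$.

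\end{document}
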